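# A Hodges–Lehmann Bound for the Multivariate Square-Root Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariate square-root lasso replaces the residual sum of squares by the nuclear norm of the residual matrix. We ask how much accuracy this can cost when the number of responses is proportional to the sample size. For standard normal predictors, we prove an entrywise expansion of the estimator that allows heavy-tailed and strongly dependent errors. For normal errors and normal scale mixtures, with equal variances and any correlation matrix bounded away from singularity, we deduce that the asymptotic efficiency relative to least squares exceeds $64/(9\pi^2)\approx0.72$. This constant is sharp. It applies to the estimator restricted to the true support, and to the $L_1$-penalized estimator when few predictors are shared between responses. Without a model for the error distribution, the sharp constant is $1/4$. For equicorrelated normal errors we find the efficiency exactly, and it is unbounded above.

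**Keywords:** asymptotic relative efficiency, multivariate response linear regression, nuclear norm, pivotal estimation

## 1. Introduction

Consider the regression of $q$ responses on $p$ predictors from $n$ subjects,
$$Y=X\beta_*+\mathcal E,$$
where $\beta_*\in\mathbb R^{p\times q}$ is sparse and the columns of $\mathcal E\in\mathbb R^{n\times q}$ may be dependent. Two convex estimators of $\beta_*$ are
$$\hat\beta_{\rm L}=\arg\min_\beta\Big\{\frac{\|Y-X\beta\|_*}{\sqrt n}+\lambda\|\beta\|_1\Big\},\qquad \tilde\beta_{\rm L}=\arg\min_\beta\Big\{\frac{\|Y-X\beta\|_F^2}{2n}+\lambda\|\beta\|_1\Big\}.$$
The second is the lasso. The first is the multivariate square-root lasso of van de Geer and Stucky (2016). Molstad (2022) showed that it can be tuned without knowing the error covariance, and found in simulations that it improves on the lasso when the errors are strongly correlated.

For $q=1$ the two estimators trace the same solution path, so this convenience is free. For $q\ge2$ the paths differ (Molstad, 2022, Remark 2). It is then natural to ask: *how much can be lost by using the nuclear norm?* The model for an answer is the theorem of Hodges and Lehmann (1956) that the efficiency of the Wilcoxon test relative to the $t$-test is never below $0.864$. Existing error bounds for $\hat\beta_{\rm L}$ give rates without sharp constants, so they cannot settle the question.

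In this article we answer it when $q/n\to t\in(0,1)$. Define
$$\omega(t)=\frac2\pi\int_0^1\sqrt{\frac{(1-x)(1-tx)}{x}}\,dx,\tag{1}$$
which decreases from $\omega(0)=1$ to $\omega(1)=8/(3\pi)$. Over normal scale mixtures and correlation matrices, we show that the smallest asymptotic efficiency relative to least squares is exactly
$$\omega(t)^2>\frac{64}{9\pi^2}=0.7205\ldots$$
It is attained by independent normal errors. If normal errors instead have common correlation $\xi$, the efficiency is $\omega(t)^2/(1-\xi)$. To separate the effect of the loss from that of the penalty, we prove the same results for $\hat\beta_{\mathcal S}$ and $\tilde\beta_{\mathcal S}$, the unpenalized minimizers of the two losses over matrices supported on $\mathcal S=\{(j,k):\beta_{*j,k}\ne0\}$.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\langle A,B\rangle={\rm tr}(A^\top B)$. Rows $A_{j,\cdot}$ are treated as column vectors, and $\mathbf e_k$ is a standard basis vector. For a set $\mathcal T$ of index pairs, $\mathcal T_j=\{k:(j,k)\in\mathcal T\}$. Finally, $d_j=|\mathcal S_j|$.

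## 2. The Nuclear Norm Loss with Many Responses

### 2.1 Implicit Weighting

Let $E=\mathcal E/\sqrt n=\sum_{i\le q}\sigma_i\mathbf u_i\mathbf v_i^\top$ have rank $q$, and put $H=(E^\top E)^{1/2}$ and $O=EH^{-1}$. Molstad (2022) interprets the nuclear norm as a least squares criterion whose weight at $\beta_*$ is $H^{-1}$. We will see that the matrix governing the estimation error is instead
$$W=\sum_{i=1}^q\frac1n\Big(\frac{n-q}{\sigma_i}+\sum_{l\ne i}\frac1{\sigma_i+\sigma_l}\Big)\mathbf v_i\mathbf v_i^\top .\tag{2}$$
Since $(1-q/n)H^{-1}\preceq W\preceq H^{-1}$, the two agree when $q/n\to0$. When $q$ is proportional to $n$, their difference is the source of the loss of efficiency.

### 2.2 Relationship to Existing Results

The closest result is Corollary 6(i) of Molstad (2022). It bounds the squared error by a multiple of $\|\Sigma_*\|\,|\mathcal S|\log(pq)/n$, for normal errors whose covariance $\Sigma_*$ has bounded spectrum and for $|\mathcal S|\log(pq)=o(n)$. Massias et al. (2020) obtain sup-norm rates for the group penalty under assumptions on the residuals. Moon and Weidner (2018) obtain rates for nuclear norm minimization in panel regression. We obtain exact constants, allow $\|\Sigma_*\|$ to diverge, and allow $|\mathcal S|$ to be nearly $n^{3/2}$. In exchange, we assume a normal design and a bounded number of responses per predictor.

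For a single response, Wang et al. (2020) combine pivotal tuning with Wilcoxon efficiency through a rank loss. The number $8/(3\pi)$ is also the mean normalized singular value of a large square Gaussian matrix, and its square arises for that reason in Montanaro (2007) and Bandeira et al. (2016).

Our expansion is in the spirit of Bellec and Kuchibhotla (2019). Its proof combines the leave-one-predictor-out method (El Karoui et al., 2013) with a primal-dual witness (Wainwright, 2009). Applying Jensen's inequality to leave-one-out quadratic forms, to show that the normal law is extremal, is an idea we take from Mourtada (2022).

## 3. Statistical Properties

### 3.1 Overview

All limits are as $n\to\infty$. We use two conditions throughout.

- **C1.** The entries of $X$ are independent ${\rm N}(0,1)$ variables, independent of $\mathcal E$.
- **C2.** We have $q/n\to t\in(0,1)$, and $c\le\lambda/\{2\log(pq)/n\}^{1/2}\le c'$ for constants $1<c\le c'$.

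Condition **C2** includes the pivotal tuning in Molstad (2022, Corollary 6(i)). Our assumptions on the model are as follows.

- **A1.** Each column of $\beta_*$ has at most $s$ nonzero entries, where $s\log(pq)=o(\sqrt n)$. Also, $\max_jd_j\le d$ for a constant $d$, and $|\mathcal S|\to\infty$.
- **A2.** For a constant $\nu>0$, $P(\sigma_q\ge\nu)\to1$. Also, $\max_k\big|\|E_{\cdot,k}\|_2-1\big|\to0$ in probability.
- **A3.** The rows of $\mathcal E$ are $r_i\Sigma_*^{1/2}g_i$, where all $r_i$ and $g_i\sim{\rm N}_q(0,I)$ are independent. The $r_i$ are positive and have a fixed common law with $\mathbb Er_i^2=1$ and $\mathbb Er_i^4<\infty$. The matrix $\Sigma_*$ is a correlation matrix whose smallest eigenvalue is bounded away from zero.

Assumption **A2** says that the responses share an error scale. We set it to one, which gives the lasso knowledge of that scale; $\hat\beta_{\rm L}$ is scale equivariant and does not need it. Assumption **A3** implies **A2** (Lemma 8). It covers normal and multivariate $t_5$ errors, including those with factor structure.

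### 3.2 An Entrywise Expansion

Let $Z=X^\top O/\sqrt n$. Its entries are independent ${\rm N}(0,1/n)$ variables, independent of $\mathcal E$. All proofs are in Appendix A.

**Theorem 1.** *Suppose **C1**, **C2**, **A1** and **A2** hold. With probability tending to one, $\hat\beta_{\rm L}$ and $\hat\beta_{\mathcal S}$ are unique, and there are matrices $R,R'$ with*
$$\|R\|_\infty+\|R'\|_\infty\le Cs\log(pq)/n=o(n^{-1/2})$$
*such that, for every $j$,*
$$[\hat\beta_{\rm L}-\beta_*]_{j,\cdot}=\arg\min_{\delta\in\mathbb R^q}\Big\{\tfrac12\delta^\top W\delta-z^\top\delta+\lambda\|\beta_{*j,\cdot}+\delta\|_1\Big\},\quad z=[Z+R]_{j,\cdot},\tag{3}$$
$$[\hat\beta_{\mathcal S}-\beta_*]_{j,\mathcal S_j}=(W_{\mathcal S_j,\mathcal S_j})^{-1}[Z+R']_{j,\mathcal S_j}.\tag{4}$$
*The same holds for $\tilde\beta_{\rm L}$ and $\tilde\beta_{\mathcal S}$, with $W$ replaced by $I$ and $Z$ by $X^\top E/\sqrt n$.*

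Suppose predictor $j$ affects only response $k$. By (4), the estimate of its coefficient is, given $\mathcal E$, asymptotically normal with variance $1/(nW_{k,k}^2)$. Least squares has variance $1/n$. Thus $W_{k,k}^2$ is a relative efficiency in the classical sense.

### 3.3 Lower Bounds on the Weight

Say that $W$ has *level* $\omega$ if there are positive definite matrices $\Gamma$ with diagonal entries at most one, and $\eta_n=o_P(1)$, such that
$$\delta^\top W\delta\ge\omega\,\delta^\top\Gamma^{-1/2}\delta-\eta_n\|\delta\|_1^2\quad\text{for all }\delta\in\mathbb R^q.\tag{5}$$

**Theorem 2.** *Suppose $q/n\to t\in(0,1)$ and **A2** holds.*

*(i) Under **A3**, $W$ has level $\omega(t)$. One may take $\Gamma=\theta\Sigma_*+(1-\theta)I$, where $\theta\in(0,1)$ depends only on $t$.*

*(ii) With no further assumption, $W$ has level $1-t/2$.*

*(iii) If the rows of $\mathcal E$ are independent and identically distributed with mean zero and covariance $I$, then $q^{-1}\sum_kW_{k,k}^2\ge\omega(t)^2-o_P(1)$, whatever their law.*

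Part (i) says that in sparse directions, the nuclear norm is at least as curved as a criterion built from a linear shrinkage of $\Sigma_*$. Part (iii) says that among all laws with uncorrelated coordinates, the normal is least favorable for the average efficiency, as it is in the theorem of Chernoff and Savage (1958).

### 3.4 Relative Efficiency

Define
$${\rm RE}_{\mathcal S}=\frac{\|\tilde\beta_{\mathcal S}-\beta_*\|_F^2}{\|\hat\beta_{\mathcal S}-\beta_*\|_F^2},\qquad {\rm RE}_{\rm L}=\frac{\|\tilde\beta_{\rm L}-\beta_*\|_F^2}{\|\hat\beta_{\rm L}-\beta_*\|_F^2}.$$
For the penalized estimators we use one more assumption.

- **A4.** We have $\sum_jd_j^2/|\mathcal S|\to1$, and the nonzero entries of $\beta_*$ have magnitude at least $2\lambda$.

The first part holds in probability, as does the bound on $d_j$ in **A1**, if each response independently selects $s$ predictors at random and $sq\le p^{1-\epsilon}$ for a fixed $\epsilon>0$. The second part places the lasso at its largest asymptotic squared error, $\lambda^2|\mathcal S|$.

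**Theorem 3.** *Suppose **C1**, **C2**, **A1** and **A2** hold. Let ${\rm RE}$ be ${\rm RE}_{\mathcal S}$ or, if **A4** also holds, ${\rm RE}_{\rm L}$.*

*(i) Under **A3**, ${\rm RE}\ge\omega(t)^2-o_P(1)$. Moreover, whether or not **A4** holds,*
$$\|\hat\beta_{\rm L}-\beta_*\|_F^2\le\{\omega(t)^{-2}+o_P(1)\}\,\lambda^2\sum_jd_j^2 .$$

*(ii) If the rows of $\mathcal E$ are independent ${\rm N}_q\{0,(1-\xi)I+\xi\mathbf 1\mathbf 1^\top\}$ for a fixed $\xi\in[0,1)$, then ${\rm RE}\to\omega(t)^2/(1-\xi)$ in probability.*

*(iii) With no further assumption, ${\rm RE}\ge(1-t/2)^2-o_P(1)$. If $\mathcal E^\top\mathcal E=nI$, then ${\rm RE}\to(1-t/2)^2$ in probability.*

Taking $\xi=0$ shows that (i) is sharp for every $t$. Letting $t\uparrow1$ shows that the constants $64/(9\pi^2)$ and $1/4$ cannot be raised. The equality case in (iii) includes errors uniform on a scaled Stiefel manifold, which are left-spherical and so admit the pivotal tuning of Molstad (2022).

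By (ii), the nuclear norm is asymptotically better exactly when $\xi>1-\omega(t)^2$. At $t=1/4$, the ratio in Molstad's main simulations, $\omega(t)^2\approx0.936$ and the break-even correlation is about $0.064$. A correlation of $0.28$ suffices for every $t<1$.

**Remark 4.** Some limit on shared predictors is necessary for ${\rm RE}_{\rm L}$. Let $E^\top E$ be block diagonal, with $d\times d$ blocks of common correlation $\xi$. Let each active predictor have large equal coefficients on one block. The vector of ones on that block is an eigenvector of $W$ with eigenvalue at most $\{1+(d-1)\xi\}^{-1/2}$. Then (3) gives ${\rm RE}_{\rm L}\le\{1+(d-1)\xi\}^{-1}+o_P(1)$. This loss is shrinkage bias, and it does not affect ${\rm RE}_{\mathcal S}$.

## 4. Discussion

In the setting of Theorem 3(i), the nuclear norm inflates the squared error of least squares by a factor below $9\pi^2/64<1.39$, and it can reduce that error by an arbitrarily large factor. The loss is greatest for independent normal errors with nearly as many responses as subjects.

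Several cases remain open. We have not treated correlated predictors, unbounded $d$, or $q\ge n$. We also do not know the least efficiency over all errors with independent and identically distributed rows. By Theorem 3 it lies between $1/4$ and $64/(9\pi^2)$.

## Appendix A. Proofs

### A.1 Notation and Preliminaries

Write $\bar X=X/\sqrt n$, with columns $x_j$, and $t_n=q/n$. Constants $C$ depend only on those in the assumptions and may change between occurrences. In Lemmas 5–7 and the proof of Theorem 1, we condition on $E$ with $\sigma_q\ge\nu$ and column norms $1+o(1)$. There, "with high probability" means with probability tending to one, uniformly over such $E$.

At a matrix $A$ of rank $q$, the gradient of the nuclear norm is $\Psi(A)=A(A^\top A)^{-1/2}$. Its derivative $\mathcal D_A$ is self-adjoint. Complete the $\mathbf u_i$ to an orthonormal basis by the columns of $U_0$. Proposition 66 of Dubois et al. (2019), as restated by Molstad (2022), gives
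$$\langle B,\mathcal D_E[B]\rangle=\sum_{i<l}\frac{(\mathbf u_i^\top B\mathbf v_l-\mathbf u_l^\top B\mathbf v_i)^2}{\sigma_i+\sigma_l}+\|U_0^\top BH^{-1/2}\|_F^2 .\tag{6}$$
Taking $B=x_j\delta^\top$, averaging over $x_j$ and polarizing yields
$$\mathbb E\langle x_j\mathbf e_k^\top,\mathcal D_E[x_j\mathbf e_l^\top]\rangle=W_{k,l}.\tag{7}$$

For positive definite $\Gamma$ and $\delta\neq0$, Jensen's inequality gives
$$\delta^\top\Gamma^{-1/2}\delta\ge\frac{\|\delta\|_2^3}{(\delta^\top\Gamma\delta)^{1/2}}\ge\frac{\|\delta\|_2^3}{\|\delta\|_1\max_k\Gamma_{k,k}^{1/2}}.\tag{8}$$
Using $\Gamma=H^2$ and the bounds following (2), we obtain
$$\|W\|\le C,\qquad \delta^\top W\delta\ge(1-t_n)\,\delta^\top H^{-1}\delta\ge\frac{\|\delta\|_2^3}{C\|\delta\|_1}.\tag{9}$$

### A.2 Preliminary Lemmas

The lemmas in this subsection and in A.4 are proved in A.6.

**Lemma 5.** *If $\|A-E\|\le\nu/2$, then for every $B$,*
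$$\|\Psi(A)-O\|\le C\|A-E\|,\quad\|\mathcal D_A[B]\|_F\le C\|B\|_F,\quad\|(\mathcal D_A-\mathcal D_E)[B]\|_F\le C\|A-E\|\|B\|_F.$$

Fix $\gamma>0$ with $1-2\gamma>1/c$. The next lemma takes the place of an irrepresentability condition.

**Lemma 6.** *There is a set $\mathcal T\supseteq\mathcal S$, determined by $W$ and $\mathcal S$, with at most $Cd_j$ elements in row $j$ and $Cs$ elements in each column, that has the following property. For any $z$ with $\|z\|_\infty\le(1-2\gamma)\lambda$, the minimizer $\delta$ in (3) is supported on $\mathcal T_j$, and $|[z-W\delta]_k|\le(1-\gamma)\lambda$ for $k\notin\mathcal T_j$. Moreover, $\|\delta\|_1\le C\|\delta\|_2$, $\|\delta\|_1\le C\lambda$, and*
$$\delta^\top W\delta\le z^\top\delta+\lambda\big(\|\delta_{\mathcal S_j}\|_1-\|\delta_{\mathcal S_j^c}\|_1\big).\tag{10}$$

**Lemma 7.** *With high probability, $\max_j\|x_j\|_2\le2$, and every $V$ supported on $\mathcal T$ satisfies*
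$$\tfrac12\|V\|_F\le\|\bar XV\|_F\le2\|V\|_F,\quad\|\bar XV\|\le Cs\|V\|_\infty,\quad\langle\bar XV,\mathcal D_E[\bar XV]\rangle\ge\|V\|_F^2/C.$$

### A.3 Proof of Theorem 1

Let $L(\Delta)=\|E-\bar X\Delta\|_*$ and $F(\Delta)=L(\Delta)+\lambda\|\beta_*+\Delta\|_1$. Define the box
$$\mathcal K=\{\Delta\text{ supported on }\mathcal T:\ \|\Delta\|_\infty\le K\lambda\},$$
where $K$ is twice the constant in Lemma 6. We work on the event of Lemma 7. Every $\Delta\in\mathcal K$ then has $\|\bar X\Delta\|\le\rho:=Cs\lambda\to0$. By Lemmas 5 and 7, the Hessian of $L$ on $\mathcal K$, in directions supported on $\mathcal T$, has eigenvalues in $[1/C,C]$. Let $\hat\Delta$ minimize $F$ over $\mathcal K$, and call its rows $\delta_j$. Then $\|\delta_j\|_1\le C\lambda$.

*Step 1: leaving out a predictor.* Let $\Delta^{(j)}$ be the least-norm minimizer of $F$ over the elements of $\mathcal K$ whose $j$th row is zero. It does not depend on $x_j$. Put $V=\hat\Delta-\mathbf e_j\delta_j^\top-\Delta^{(j)}$, whose $j$th row is zero.

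Both the penalty and the box separate across rows. Adding the optimality conditions for the rows other than $j$ therefore gives $\langle\nabla L(\hat\Delta)-\nabla L(\Delta^{(j)}),V\rangle\le0$. Hence
$$\frac{\|V\|_F^2}{C}\le\langle\nabla L(\Delta^{(j)}+V)-\nabla L(\Delta^{(j)}),V\rangle\le\langle\nabla L(\hat\Delta-\mathbf e_j\delta_j^\top)-\nabla L(\hat\Delta),V\rangle\le C\lambda\|V\|_F,$$
so $\|V\|_F\le C\lambda$.

*Step 2: expanding the gradient.* Let $A_j=E-\bar X\Delta^{(j)}$ and $M=\mathcal D_E[x_j\mathbf e_k^\top]$. We have $E-\bar X\hat\Delta=A_j-x_j\delta_j^\top-\bar XV$. By Lemma 5,
$$-[\nabla L(\hat\Delta)]_{j,k}=x_j^\top\Psi(A_j)\mathbf e_k-\langle M,x_j\delta_j^\top\rangle-\langle M,\bar XV\rangle+O(\rho\lambda).$$
We treat the three terms in turn. Each bound holds for all indices with high probability, by a union bound over at most $(pq)^2$ events.

First, the event $\|A_j-E\|\le\rho$ does not involve $x_j$. On it, $x_j^\top\{\Psi(A_j)-O\}\mathbf e_k$ is conditionally normal with mean zero and standard deviation at most $C\rho/\sqrt n$. The first term is therefore $Z_{j,k}+O(\rho\lambda)$.

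Second, $\langle M,x_j\mathbf e_l^\top\rangle$ is a quadratic form in $x_j$ whose matrix has bounded norm. By (7) and Lemma 10(iii), it equals $W_{k,l}+O(\lambda)$. Thus $\langle M,x_j\delta_j^\top\rangle=[W\delta_j]_k+O(\lambda^2)$.

Third, $M$ is independent of $x_i$ for $i\ne j$, so $|x_i^\top M\mathbf e_l|\le C\lambda\|M\mathbf e_l\|_2$. Each column of $\mathcal T$ has at most $Cs$ elements, so the Cauchy–Schwarz inequality gives
$$|\langle M,\bar XV\rangle|\le C\lambda\sqrt s\,\|M\|_F\|V\|_F\le C\sqrt s\,\lambda^2.$$

Altogether, $-\nabla L(\hat\Delta)=Z+R-\hat\Delta W$ with $\|R\|_\infty\le Cs\lambda^2$.

*Step 3: removing the box.* With high probability $\|Z\|_\infty\le\{1+o(1)\}\lambda/c$, so $\|Z+R\|_\infty\le(1-2\gamma)\lambda$. The strictly convex function
$$F_0(\Delta)=\tfrac12{\rm tr}(\Delta W\Delta^\top)-\langle Z+R,\Delta\rangle+\lambda\|\beta_*+\Delta\|_1$$
has the same subdifferential at $\hat\Delta$ as $F$. Thus $\hat\Delta$ minimizes $F_0$ over $\mathcal K$. By Lemma 6, the unconstrained minimizer of $F_0$ lies in the relative interior of $\mathcal K$, so it equals $\hat\Delta$. Hence $0\in\partial F(\hat\Delta)$, which proves (3).

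The strict inequality off $\mathcal T$ in Lemma 6 gives $F(\Delta)\ge F(\hat\Delta)+\gamma\lambda\|\Delta_{\mathcal T^c}\|_1$ for all $\Delta$. Together with strong convexity on $\mathcal K$, this proves uniqueness.

For (4), use $\mathcal S$ in place of $\mathcal T$ and drop the penalty. In Step 3, the rows of the minimizer of $F_0$ over matrices supported on $\mathcal S$ are given by (4). They are $O(\lambda)$ by (9), so they lie inside the box for a large enough $K$.

For least squares, take $L(\Delta)=\|E-\bar X\Delta\|_F^2/2$. Then $\Psi$ and $\mathcal D_A$ are identity maps, $O$ is replaced by $E$, and (7) holds with $W=I$. Lemma 5 is trivial, Lemma 6 applies unchanged, and curvature follows from the first inequality in Lemma 7. The same three steps apply. ∎

### A.4 Proof of Theorem 2

For $u>0$, define
$$Q_u=(E^\top E+u^2I)^{-1},\qquad G_u=u^2(EE^\top+u^2I)^{-1},\qquad a_u=\frac{{\rm tr}\,G_u}{n}=1-t_n+\frac{u^2\,{\rm tr}\,Q_u}{n}.$$
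For $x>0$ and $y\ge0$, we have $\frac2\pi\int_0^\infty u^2\{(x^2+u^2)(y^2+u^2)\}^{-1}du=(x+y)^{-1}$. Hence (2) becomes
$$W=\frac2\pi\int_0^\infty a_uQ_u\,du-\frac1{2n}H^{-1}.\tag{11}$$

Let $\kappa=\kappa(u)>0$ solve $u^2=\kappa-t\kappa/(1+\kappa)$, and set $\alpha_u=u^2/\kappa=1-t/(1+\kappa)$. Then $\alpha_u$ is the positive root of the Marchenko–Pastur equation $\alpha(u^2+\alpha-1+t)=u^2$. Under **A3**, expectations below are conditional on the sequence $(r_i)$, and statements hold for almost every such sequence.

**Lemma 8.** *Fix $u>0$.*

*(i) Under **A3**, or under the hypothesis of Theorem 2(iii), ${\rm var}(a_u)\to0$ and $\liminf\mathbb Ea_u\ge\alpha_u$.*

*(ii) Under **A3**, assumption **A2** holds, $\mathbb E\|Q_u-\mathbb EQ_u\|_\infty\to0$, and*
$$(\mathbb Ea_u)(\mathbb EQ_u)\succeq\{1-o(1)\}\{\Sigma_*+\kappa(u)I\}^{-1}.$$

**Lemma 9.** *Let $w(\tau)=\frac2\pi\int_0^\infty\{\tau+\kappa(u)\}^{-1}du$. Then $w(1)=\omega(t)$, and there is $\theta\in(0,1)$ such that*
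$$w(\tau)\ge\omega(t)(\theta\tau+1-\theta)^{-1/2}\quad\text{for all }\tau>0.$$

**Proof of Theorem 2.** (i) Let $\eta_n(u)$ be the least nonnegative number such that
$$a_u\,\delta^\top Q_u\delta\ge\delta^\top\{\Sigma_*+\kappa(u)I\}^{-1}\delta-\eta_n(u)\|\delta\|_1^2\quad\text{for all }\delta.$$
By Lemma 8, $\eta_n(u)\to0$ in probability for each $u$. Since the left side is nonnegative and $\kappa(u)\ge u^2$, we also have $\eta_n(u)\le C/(1+u^2)$. Dominated convergence gives $\int\eta_n(u)\,du=o_P(1)$. By (11),
$$\delta^\top W\delta\ge\delta^\top w(\Sigma_*)\delta-o_P(1)\|\delta\|_1^2$$
uniformly in $\delta$. Now apply Lemma 9.

(ii) Let $m=\max_k\|E_{\cdot,k}\|_2=1+o_P(1)$ and $\tau_i=\sigma_i^2/m^2$. The average of the $\sigma_l$ is at most $m$. By Jensen's inequality, $m$ times the eigenvalue of $W+H^{-1}/(2n)$ at $\mathbf v_i$ is at least
$$\frac{1-t_n}{\sqrt{\tau_i}}+\frac{t_n}{\sqrt{\tau_i}+1}\ge\frac{1-t_n}{\sqrt{\tau_i}}+\frac{t_n}2\Big(\frac{\tau_i+1}2\Big)^{-1/2}\ge\Big(1-\frac{t_n}2\Big)(\theta_n\tau_i+1-\theta_n)^{-1/2},$$
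where $\theta_n=(4-3t_n)/(4-2t_n)$. Take $\Gamma=\theta_nH^2/m^2+(1-\theta_n)I$, whose inverse is bounded.

(iii) We have $a_u{\rm tr}(Q_u)/q=a_u(a_u-1+t_n)/(t_nu^2)$. By Lemma 8(i), this is at least
$$\frac{\alpha_u(\alpha_u-1+t)}{tu^2}-o_P(1)=\frac1{1+\kappa(u)}-o_P(1).\tag{12}$$
Dominated convergence, as in (i), gives ${\rm tr}(W)/q\ge\omega(t)-o_P(1)$. The Cauchy–Schwarz inequality finishes the proof. ∎

### A.5 Proof of Theorem 3

*Exact losses.* Given $E$, the rows of $Z$ are independent, and the inverses in (4) are bounded by (9). Chebyshev's inequality and Theorem 1 yield
$$n\|\hat\beta_{\mathcal S}-\beta_*\|_F^2=\sum_j{\rm tr}\{(W_{\mathcal S_j,\mathcal S_j})^{-2}\}+o_P(|\mathcal S|),\qquad n\|\tilde\beta_{\mathcal S}-\beta_*\|_F^2=|\mathcal S|+o_P(|\mathcal S|).\tag{13}$$

Suppose next that $\|W-\omega I\|_\infty=o_P(1)$ for a constant $\omega>0$. Since $\|\delta\|_1\le C\lambda$, the optimality conditions for (3) show that $[\hat\beta_{\rm L}]_{j,k}$ is obtained by soft thresholding $\beta_{*j,k}+Z_{j,k}/\omega+o_P(\lambda)$ at $\lambda/\omega$, uniformly in $(j,k)$. With probability tending to one, it vanishes off $\mathcal S$. As $\sum_{\mathcal S}Z_{j,k}^2=o_P(\lambda^2|\mathcal S|)$,
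$$\|\hat\beta_{\rm L}-\beta_*\|_F^2=\sum_{(j,k)\in\mathcal S}\min(\beta_{*j,k}^2,\lambda^2/\omega^2)+o_P(\lambda^2|\mathcal S|).\tag{14}$$
The same argument applies to the lasso with $\omega=1$. Under **A4** its squared error is therefore $\{1+o_P(1)\}\lambda^2|\mathcal S|$.

*Lower bounds on efficiency.* Suppose $W$ has level $\omega$. Let $y$ be a unit eigenvector of $W_{\mathcal S_j,\mathcal S_j}$, padded with zeros. By (5) and (8), its eigenvalue is at least $\{\omega-o_P(1)\}(y^\top\Gamma y)^{-1/2}$, uniformly in $j$. Summing over an eigenbasis,
$${\rm tr}\{(W_{\mathcal S_j,\mathcal S_j})^{-2}\}\le\{\omega^{-2}+o_P(1)\}\,{\rm tr}\,\Gamma_{\mathcal S_j,\mathcal S_j}\le\{\omega^{-2}+o_P(1)\}\,d_j.$$
With (13), this gives ${\rm RE}_{\mathcal S}\ge\omega^2-o_P(1)$.

Now let $\delta\neq0$ be the $j$th row of $\hat\beta_{\rm L}-\beta_*$, so that $d_j\ge1$ by Lemma 6. Put $\zeta_j=\max_{k\in\mathcal T_j}|[Z+R]_{j,k}|$. Combine (5), (8) and (10), and multiply by $\|\delta\|_1$, to get
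$$\omega\|\delta\|_2^3\le\lambda\big(\|\delta_{\mathcal S_j}\|_1^2-\|\delta_{\mathcal S_j^c}\|_1^2\big)+\zeta_j\|\delta\|_1^2+\eta_n\|\delta\|_1^3 .$$
Since $\|\delta_{\mathcal S_j}\|_1^2\le d_j\|\delta\|_2^2$, Lemma 6 gives
$$\omega\|\delta\|_2\le\lambda d_j+C(\zeta_j+|\eta_n|\lambda).$$
The set $\mathcal T$ is independent of $Z$, so $\sum_j\zeta_j^2=O_P(|\mathcal S|/n)=o_P(\lambda^2|\mathcal S|)$. Hence
$$\|\hat\beta_{\rm L}-\beta_*\|_F^2\le\{\omega^{-2}+o_P(1)\}\lambda^2\sum_jd_j^2.$$
Theorem 2 now gives (i) and the inequality in (iii).

*Equality cases.* If $E^\top E=I$, then $W=\{1-t/2+o(1)\}I$. The limit in (iii) follows from (13) and (14).

For (ii), it likewise suffices to show that $\|W-\omega(t)(1-\xi)^{-1/2}I\|_\infty=o_P(1)$. The law of $W$ is invariant under conjugation by rotations fixing $\mathbf 1$, and $\|W\|\le C$ with probability tending to one. Each $\mathbf e_k$ is within $q^{-1/2}$ of $\mathbf 1^\perp$. Concentration on the unit sphere of $\mathbf 1^\perp$, polarization and a union bound therefore give
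$$\|W-q^{-1}{\rm tr}(W)I\|_\infty=o_P(1).$$

By (2) and **A2**, the limit of ${\rm tr}(W)/q$ is determined by the limiting distribution of the $\sigma_i$. For $\xi=0$, the Marchenko–Pastur theorem gives $a_u\to\alpha_u$. Then (11) and the identity in (12) show that the limit is $\omega(t)$. For general $\xi$, $E$ is a rank-one perturbation of $\sqrt{1-\xi}$ times such a matrix, so the limit is $\omega(t)/\sqrt{1-\xi}$. ∎

### A.6 Proofs of Lemmas

**Proof of Lemma 5.** Let $Q=(A^\top A+u^2I)^{-1}$ and $b=(\nu^2/4+u^2)^{-1/2}$. Then $\Psi(A)=\frac2\pi\int_0^\infty AQ\,du$, and
$$\mathcal D_A[B]=\frac2\pi\int_0^\infty\big\{BQ-(AQ)B^\top(AQ)-(AQA^\top)BQ\big\}\,du.$$
The matrices $Q$, $AQ$ and $AQA^\top$ have spectral norms at most $b^2$, $b$ and $1$. Their derivatives in a direction of unit spectral norm have norms at most $2b^3$, $3b^2$ and $4b$. Both $b^2$ and $b^3$ are integrable. Thus $\mathcal D_A$ is bounded for the spectral and Frobenius norms, and its derivative in a direction $B'$ maps $B$ to a matrix of Frobenius norm at most $C\|B'\|\|B\|_F$. Integrate along the segment from $E$ to $A$. ∎

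**Proof of Lemma 6.** Write $J=\mathcal S_j$. Optimality gives $W\delta=z-\lambda\psi$, where $\|\psi\|_\infty\le1$ and $\psi_k\delta_k=|\delta_k|$ for $k\notin J$. Multiplying by $\delta$ proves (10), and hence
$$0\le\delta^\top W\delta\le2\lambda\|\delta_J\|_1-2\gamma\lambda\|\delta_{J^c}\|_1.$$
Thus $\|\delta\|_1\le C\|\delta\|_2$. By (9), $\|\delta\|_1\le C_1\lambda$ for a constant $C_1$.

Fix an integer constant $m\ge(\|W\|C_1/\gamma)^2$, and let $N=\{k\notin J:|\psi_k|>1-\gamma\}$. The vector $\delta$ is supported on $J\cup N$. Each $k\in N$ has $|[W\delta]_k|>\gamma\lambda$, so $|N|\le m$.

Join two responses $k$ and $l$ if $|W_{k,l}|>\gamma/C_1$. This graph has degree at most $m$. Let $N'$ consist of the elements of $N$ not connected to $J$ by a path inside $J\cup N$. For $k\in N'$, the coordinates outside $N'$ contribute at most $\gamma\lambda$ in magnitude to $[W\delta]_k$. Therefore $[W_{N',N'}\delta_{N'}]_k$ is nonzero and has the sign of $-\psi_k$. It follows that $\delta_{N'}^\top W_{N',N'}\delta_{N'}\le0$, so $\delta_{N'}=0$. This is a contradiction unless $N'$ is empty.

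We may therefore let $\mathcal T_j$ be the set of responses within graph distance $m$ of $J$. Balls of radius $m$ have at most $(m+1)^m$ elements, which gives both the row and the column counts. ∎

**Proof of Lemma 7.** Apply Lemma 10(ii) to each $x_j$, and to the $q$ submatrices of $\bar X$ indexed by the columns of $\mathcal T$. Each submatrix has $O(s)=o(n)$ columns. This proves the bounds on $\|x_j\|_2$ and $\|\bar XV\|_F$.

At most $sq$ rows of $\mathcal T$ are nonempty, and the corresponding submatrix of $\bar X$ has norm at most $C\sqrt s$ with high probability. Bounding $\|V\|^2$ by the product of its largest absolute row and column sums gives $\|V\|\le C\sqrt s\|V\|_\infty$. This proves the spectral bound.

By (6), the last quadratic form is at least $n^{-1}\sum_{i\le n-q}\|H^{-1/2}V^\top h_i\|_2^2$, where the rows $h_i$ of $U_0^\top X$ are independent standard normal vectors. Replace by zero all their entries exceeding $3\sqrt{\log(pq)}$ in magnitude. With high probability this changes nothing. The new entries are independent and centered, with variance at least $1/2$.

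Each summand is now a nonnegative quadratic form on $\mathbb R^{\mathcal T}$ of norm at most $Cs\log(pq)/n$. The expected sum is at least
$$\frac{1-t_n}{2}\sum_jV_{j,\cdot}^\top H^{-1}V_{j,\cdot}\ge\|V\|_F^2/C,$$
by (9) and the bound on $|\mathcal T_j|$. Lemma 11 gives the claim, with failure probability at most $|\mathcal T|\exp[-n/\{Cs\log(pq)\}]\to0$. ∎

**Proof of Lemma 8.** We drop the subscript $u$. Under **A3**, write $E=DN\Sigma_*^{1/2}/\sqrt n$, where $D={\rm diag}(r_i)$ and $N$ has independent standard normal entries. Almost surely, $\bar r:=n^{-1}\sum r_i^2\to1$. Also, for large $n$, $\max r_i\le n^{1/4}$ and at least $(1+t)n/2$ of the $r_i$ exceed a fixed positive number.

*Concentration.* By Lemma 10(ii), the set $\mathcal G=\{N:\sigma_q(DN)\ge\sqrt n/C\}$ has probability tending to one. This gives the first part of **A2**. Each column norm of $E$ is an $n^{-1/4}$-Lipschitz function of a standard normal vector and has second moment $\bar r$. Lemma 10(i) gives the second part.

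On $\mathcal G$, $\|\Sigma_*^{1/2}Q\|\le C\|EQ\|\le C/u$. The identity
$$Q-Q'=QE^\top(E'-E)Q'+Q(E'-E)^\top E'Q'$$
then shows that each entry of $Q$ is a $Cu^{-2}n^{-1/4}$-Lipschitz function of $N$ on $\mathcal G$. Extend it to all $N$, preserving the Lipschitz constant and the bound $u^{-2}$. Lemma 10(i) gives $\mathbb E\|Q-\mathbb EQ\|_\infty\to0$.

Deleting a row of $E$ raises $u^2{\rm tr}\,Q$ by an amount in $[0,1]$. The Efron–Stein inequality therefore gives ${\rm var}(a)\le1/n$ whenever the rows are independent.

*Two rearrangement inequalities.* The remaining claims are invariant under rotation of the responses, so take $\Sigma_*={\rm diag}(\tau_k)$, with $\sum\tau_k=q$. Let $Q_{(i)}$ be $Q$ computed without row $i$ of $E$, and $G_{(k)}$ be $G$ computed without column $k$. Schur complements give
$$G_{i,i}=\frac1{1+E_{i,\cdot}^\top Q_{(i)}E_{i,\cdot}},\qquad Q_{k,k}=\frac1{u^2+E_{\cdot,k}^\top G_{(k)}E_{\cdot,k}}.\tag{15}$$
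Thus $Q_{k,k}$ decreases in $\tau_k$ and increases in every other $\tau_l$. The columns of $N$ are exchangeable, so $\tau_k\ge\tau_l$ implies $\mathbb EQ_{k,k}\le\mathbb EQ_{l,l}$. In the same way, $r_i\ge r_l$ implies $\mathbb EG_{i,i}\le\mathbb EG_{l,l}$. These facts hold in every dimension, so Chebyshev's sum inequality gives
$$\mathbb E\,{\rm tr}(\Sigma_*Q_{(i)})\le\mathbb E\,{\rm tr}\,Q_{(i)},\qquad\mathbb E\,{\rm tr}(D^2G_{(k)})\le\bar r\,\mathbb E\,{\rm tr}\,G_{(k)}.\tag{16}$$

*Part (i).* Let $\bar a=\mathbb Ea$. Apply Jensen's inequality to the first formula in (15), and then to the average over $i$. Using (16) and ${\rm tr}\,Q_{(i)}\le{\rm tr}\,Q+u^{-2}$, we obtain
$$\bar a\ge\frac1{1+\bar r\,(\bar a-1+t_n+1/n)/u^2}.$$
For any law with covariance $I$, the same argument applies with $r_i=1$, since the first inequality in (16) is then an equality. Every limit point $a$ of $\bar a$ is positive and satisfies $a(u^2+a-1+t)\ge u^2$. Hence $a\ge\alpha_u$.

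*Part (ii).* The matrix $\mathbb EQ$ is diagonal, by symmetry under sign changes of the columns. Use the second formulas in (15) and (16), with ${\rm tr}\,G_{(k)}\le{\rm tr}\,G+1$, to get
$$\mathbb EQ_{k,k}\ge\{u^2+\tau_k\bar r(\bar a+1/n)\}^{-1}.$$
Multiply by $\bar a$. By (i), $u^2/\bar a\le\kappa+o(1)$. This gives $\bar a\,\mathbb EQ_{k,k}\ge\{1-o(1)\}/(\tau_k+\kappa)$, uniformly in $k$. ∎

**Proof of Lemma 9.** Let $f(u)=1/\{1+\kappa(u)\}$, which decreases from one to zero. If $x=f(u)$, then $u^2=(1-x)(1-tx)/x$. Hence $\int f\,du=\int_0^1u(x)\,dx$, so $w(1)=\omega:=\omega(t)$ by (1). The same substitution gives
$$w(\tau)=\int_0^1\frac{h(x)\,dx}{1+(\tau-1)x},\qquad h(x)=\frac{1-tx^2}{\pi\sqrt{x(1-x)(1-tx)}}.$$
Set $\theta=2\int f^2\big/\int f$, so that $h$ has mass $\omega$ and first moment $\omega\theta/2$.

We first show that $\omega^2\le\theta<1$. We have $\theta=4\int xu(x)\,dx\big/\int u(x)\,dx$. The function $u(x)$ is a Beta$(1/2,3/2)$ density, which has mean $1/4$, times a strictly decreasing function. Thus $\theta<1$.

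Next, $d\kappa/d(u^2)\ge1$, so $-f'\ge2uf^2$. Integration by parts gives $\int u^2f^2\le\frac12\int f$. Lemma 12 then yields $(\int f)^3\le\frac{\pi^2}2\int f^2$, which is $\omega^2\le\theta$.

Now compare $h$ with
$$h_0(x)=\frac{\omega\,\mathbf 1(x<\theta)}{\pi\sqrt{x(\theta-x)}},$$
which has the same mass and first moment. On $(0,\theta)$,
$$\Big(\frac h{h_0}\Big)^2=\frac1{\omega^2}\cdot\frac{\theta-x}{1-x}\cdot\frac{(1-tx^2)^2}{1-tx}.$$
The middle factor is log-concave because $\theta<1$. The last factor is also log-concave: since $1-tx^2\le2(1-tx)$, its logarithm has second derivative
$$-\frac{4t(1+tx^2)}{(1-tx^2)^2}+\frac{t^2}{(1-tx)^2}\le\frac{t^2-t}{(1-tx)^2}\le0.$$
The squared ratio starts at $\theta/\omega^2\ge1$ and ends at zero. So for some $x_1\in[0,\theta)$, $h-h_0$ is nonpositive on $(x_1,\theta)$ and nonnegative elsewhere.

We finish with the cut argument of Karlin and Novikoff (1963). Subtract from the convex function $\{1+(\tau-1)x\}^{-1}$ the line agreeing with it at $x_1$ and $\theta$. The difference has the same signs as $h-h_0$, and the line integrates to zero against $h-h_0$. Therefore
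$$w(\tau)\ge\int_0^\theta\frac{h_0(x)\,dx}{1+(\tau-1)x}=\frac{\omega}{\sqrt{1+\theta(\tau-1)}}.\qquad∎$$

### A.7 Technical Lemmas

**Lemma 10** (Standard concentration bounds; see Wainwright, 2019, Chapters 2, 3 and 6).

*(i) A $1$-Lipschitz function of a standard normal vector deviates from its mean by more than $y$ with probability at most $2e^{-y^2/2}$. For a uniform unit vector in $\mathbb R^m$, the bound is $Ce^{-my^2/C}$.*

*(ii) If $N$ is an $m\times k$ standard normal matrix, then $\|N\|\le\sqrt m+\sqrt k+y$ with probability at least $1-e^{-y^2/2}$. If $m\ge k$, the same probability bound holds for $\sigma_k(N)\ge\sqrt m-\sqrt k-y$.*

*(iii) If $x\sim{\rm N}_n(0,I/n)$ and $\|M\|\le1$, then $P\{|x^\top Mx-{\rm tr}(M)/n|>y\}\le2e^{-ny^2/8}$ for $0<y\le1$.*

**Lemma 11** (Tropp, 2012, Theorem 1.1). *Let $A_i$ be independent positive semidefinite $m\times m$ matrices with $\|A_i\|\le b$ and $\sum\mathbb EA_i\succeq\mu I$. Then $\sum A_i\succeq\mu I/2$ with probability at least $1-me^{-\mu/(8b)}$.*

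**Lemma 12** (Carlson, 1934). *For $f\ge0$ on $(0,\infty)$, $(\int f)^4\le\pi^2\int f^2\int u^2f^2$.*
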